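# On Random Update Sequences Based on Causal Rejection: Permanent Bounds and an Influence Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the worst case, the semantics for logic program updates based on causal rejection violate basic postulates of belief change, disagree with one another, and are intractable. We study update sequences whose rules are arbitrary, but whose order or presence is random, independently for different head atoms. Such a sequence over $N$ atoms has an *influence matrix* $A$. We show that its expected number of supported models is at most $\operatorname{per}(I+A)$, and at least $\det(I-A)$ if $A$ has spectral radius below 1. Both bounds are attained. With probability at least $1-3(\operatorname{per}(I+A)-1)$, the sequence has exactly one answer set, common to the four standard semantics, even if its dependency graph is full of cycles.

This leads to a threshold. Suppose that the row sums of $A$ are at most $\lambda$ and that its cycles are much longer than $\log N$. If $\lambda<1$, then with high probability the answer set is found in $O(\log N)$ passes over the rules, and six postulates which fail in general hold for all small conflict-free updates that close no short cycle. For every $\lambda>1$, there are such sequences on which single facts violate all six postulates, and reasoning is NP-hard under randomized reductions. The proofs rest on the multihomogeneous Bézout theorem and on Brouwer degree.

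## 1 Introduction

### 1.1 Motivation and Context

An agent which keeps its knowledge as a logic program must cope with new rules that contradict old ones. Under the *causal rejection principle*, an old rule is set aside only when a more recent, applicable rule has the opposite head. The principle underlies justified updates (Leite and Pereira, 1997), dynamic stable models (Alferes *et al.*, 2000), update answer sets (Eiter *et al.*, 2002), and refined dynamic stable models (Alferes *et al.*, 2005).

Eiter, Fink, Sabbatini, and Tompits (2002) tested the principle against the postulates of belief revision, update, and nonmonotonic inference (Alchourrón *et al.*, 1985; Katsuno and Mendelzon, 1991; Kraus *et al.*, 1990). Their findings were mostly negative. Telling the agent what it already believes may change its beliefs, a single fact may destroy consistency, and change need not be minimal. Moreover, the competing semantics differ, and the existence of an answer set is NP-complete.

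The same paper suggests that such anomalies may be uncommon. It expects tautological updates, one source of them, to be rare in practice. It also reports that two of the semantics agreed on so many examples that they were at first taken to be equivalent. This raises the question of when an agent that has accumulated many updates can rely on causal rejection.

The standard sufficient condition is acyclicity, under which the semantics coincide (Homola, 2004). But accumulated rules easily form cycles, even if most of the rules on a cycle are overridden or inapplicable in any one interpretation. We therefore replace acyclicity by a quantitative condition, in which each dependency is weighted by the probability that it matters in a fixed interpretation.

The difficulty is that answer sets are not fixed interpretations. They are selected among $2^N$ candidates by the same random rules whose behavior we wish to bound. Our main results show that this selection costs very little.

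### 1.2 Main Contributions

A *history* is a random update sequence of conflict-free programs in which the rules about different atoms arrive independently. An arbitrary set of rules presented in random order is an example. We consider propositional, non-disjunctive programs with default negation in rule heads.

(1) For every history with influence matrix $A$, the expected number of supported models is at most $\operatorname{per}(I+A)$. It is at least $\det(I-A)$ if the spectral radius of $A$ is below 1 (Theorem 1). Put $\varepsilon=\operatorname{per}(I+A)-1$. With probability at least $1-3\varepsilon$, all four semantics yield the same single answer set (Theorem 2). This bound is optimal up to the factor 3. Theorem 1 holds for arbitrary independent random Boolean functions, and is a probabilistic counterpart of the fixed point theorem of Robert (1980).

(2) Let the row sums of $A$ be at most $\lambda<1$, and let all its cycles have length at least $\gamma\gg\log N$. Then, with high probability, the postulates (U2), (U3), (U6), (K4), (K8), and Cautious Monotony hold for *all* conflict-free updates of size at most $c\gamma/\ln N$ which close no shorter cycle (Theorem 3 and Corollary 1). The updates may be chosen after the history is known.

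(3) Without any condition on cycle lengths, we obtain a quantitative form of minimal change (Theorem 4). It requires column sums at most $\lambda<1$, and a history which either has a fixed supported model or treats opposite heads symmetrically. With high probability, every update about $k\ge1$ atoms then moves the answer sets by $O(k\log N)$ atoms, plus a term measuring the weight of the cycles.

(4) The constant 1 is a threshold. Under the assumptions of (2), logarithmically many passes over the rules find the answer set with high probability (Theorem 5). For every $\lambda>1$, and however long the cycles are, there are histories on which single facts violate all six postulates, and satisfiability is NP-hard under randomized reductions (Theorem 6 and Corollary 3).

### 1.3 Structure of the Paper

Section 2 recalls the semantics. Section 3 introduces histories and bounds their number of answer sets. Section 4 treats the postulates and minimal change, and Section 5 treats computation and the threshold. Sections 6 and 7 discuss related work and open issues. The two lemmas behind Theorem 1 are proved in the appendix.

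## 2 Preliminaries

Let $\mathcal A$ be a set of $N\ge2$ atoms. A *literal* is an atom $a$ or its complement $\mathit{not}\,a$. A *rule* $L\leftarrow B$ has a literal $L$ as its head and a finite set $B$ of literals as its body; it is a *fact* if $B=\emptyset$. The rule is *about* the atom of $L$, and it *mentions* the atoms occurring in $B$. A *program* is a finite set of rules.

An *interpretation* is a vector $x\in\{0,1\}^{\mathcal A}$. We write $x^*$ for the set of literals true in $x$, and $x\oplus b$ for $x$ with the value of $b$ flipped. A rule is *applicable* in $x$ if its body is contained in $x^*$. A program is *satisfied* by $x$ if all its applicable rules have true heads. It is *conflict-free* if no two of its rules with complementary heads are applicable in the same interpretation.

Throughout, an *update sequence* is a finite sequence $\mathbf P=(P_1,\dots,P_n)$ of conflict-free programs. Every sequence of single rules qualifies. Occurrences of a rule in different programs are kept distinct.

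Given $x$, a rule $r\in P_i$ belongs to $\mathit{Rej}'$ if some applicable $r'\in P_j$ with $j>i$ has the complementary head. The set $\mathit{Rej}$ is defined likewise, with the additional requirement $r'\notin\mathit{Rej}$. The set $\mathit{Rej}''$ is defined like $\mathit{Rej}'$, but with $j\ge i$. Let
$$D=\{\mathit{not}\,a\mid x_a=0\},\qquad D'=\{\mathit{not}\,a\mid\text{no rule with head $a$ is applicable in }x\}.$$
Let $\mathit{Cn}$ denote closure under rules, with literals treated as plain symbols. Then $x$ is an *answer set* of $\mathbf P$ if
$$x^*=\mathit{Cn}\big((\textstyle\bigcup_iP_i\setminus R)\cup\Delta\big),$$
where $(R,\Delta)$ depends on the semantics:

- $(\mathit{Rej},D)$ for *update answer sets*;
- $(\mathit{Rej}',D)$ for *justified updates*;
- $(\mathit{Rej}',D')$ for *dynamic stable models*;
- $(\mathit{Rej}'',D')$ for *refined dynamic stable models*.

These formulations follow Slota *et al.* (2014) and Slota and Leite (2017). Unless stated otherwise, our results hold for each of the four semantics.

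The *deciding rule* for $a$ in $x$ is an applicable rule about $a$ from the latest program which has one, ties being broken in a fixed way. Put $f_a(x)=1$ if this rule exists and has head $a$, and $f_a(x)=0$ otherwise. The fixed points of $f=(f_a)_{a\in\mathcal A}$ are the *supported models* of $\mathbf P$. The *support graph* of $x$ has an arc $a\to b$ if the deciding rule for $a$ mentions $b$. We need the following version of a familiar argument.

**Lemma 1.**

(i) *Every answer set is a supported model.*

(ii) *A supported model with an acyclic support graph is an answer set under all four semantics.*

(iii) *If the fact $a\leftarrow$ occurs in $\mathbf P$ for every atom $a$, then every supported model is an update answer set.*

*Proof.* A deciding rule is not rejected in any of the three senses, so its head is true in an answer set. An atom without a deciding rule cannot be derived. This gives (i).

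Now let $x$ be supported. Each applicable rule with a false head is older than the deciding rule for its atom, and is rejected by it. All literals in $D$ and $D'$ are true. Hence only true literals are derived.

For (ii), proceed by induction along the support graph. If $a$ has no deciding rule, then $\mathit{not}\,a\in D\cap D'$. Otherwise, the body of the deciding rule has already been derived, and so has its head. For (iii), no rule with a true head is in $\mathit{Rej}$, because all its applicable opponents are. So the facts yield the true atoms, and $D$ yields the other true literals. ∎

We call $\mathbf P$ *categorical* if it has exactly one supported model and this model is an answer set under all four semantics.

For a nonnegative square matrix $A$, let $A_T$ be its principal submatrix on $T$, $\rho(A)$ its spectral radius, and $\operatorname{per}(A)$ its permanent. The graph of $A$ has an arc $a\to b$ whenever $A_{ab}>0$. Cycles are directed and simple, and loops count as cycles. The *girth* is the least length of a cycle. The weight $w(C)$ of a cycle is the product of the entries along it. The *feedback* of $A$ is
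$$\varepsilon(A)=\operatorname{per}(I+A)-1=\sum_{T\ne\emptyset}\operatorname{per}(A_T).$$
This is the total weight of all nonempty families of vertex-disjoint cycles, whence
$$\sum_Cw(C)\le\varepsilon(A)\le\exp\Big(\sum_Cw(C)\Big)-1.\tag{1}$$
If $\rho(A)<1$, then $\sum_Cw(C)\le\sum_{l\ge1}\operatorname{tr}(A^l)/l=-\ln\det(I-A)$, so
$$\operatorname{per}(I+A)\le1/\det(I-A).\tag{2}$$

## 3 Random Update Sequences

### 3.1 Basic Approach

**Definition 1.** For an atom $a$, let $\mathbf P|_a$ result from $\mathbf P$ by keeping only the rules about $a$ and deleting empty programs. A *history* is a random update sequence $\mathbf P$ for which the sequences $\mathbf P|_a$, $a\in\mathcal A$, are independent.

In particular, the functions $f_a$ are independent. Nothing is assumed about their individual distributions.

**Definition 2.** A nonnegative matrix $A$ is an *influence matrix* of a history if the following hold for all atoms $a,b$.

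**(I1)** $\Pr[f_a(x)\ne f_a(x\oplus b)]\le A_{ab}$ for every $x$.

**(I2)** $\beta_{ab}^0+\beta_{ab}^1\le A_{ab}$, where
$$\beta^s_{ab}=\max_x\Pr[\,f_a(x)=s,\text{ and $a$ has a deciding rule in $x$ which mentions }b\,].$$

Condition (I2) is used only to pass from supported models to answer sets.

**Example 1 (pools).** Take any finite set of rules with positive weights. Give each rule an independent exponential age whose rate is its weight, and list the rules from oldest to youngest. This is the long-run state of an agent which is told each rule at the given rate and keeps the latest copy. With equal weights, it is a uniformly random order.

The deciding rule for $a$ in $x$ is drawn from the applicable rules about $a$ in proportion to weight. Let $\mu_{ab}$ be the largest share of this weight, over all $x$, held by rules mentioning $b$. If $f_a(x)\neq f_a(x\oplus b)$, then a deciding rule for $a$ in $x$ or in $x\oplus b$ mentions $b$. Hence $(2\mu_{ab})$ is an influence matrix.

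**Example 2 (uniform pools).** Fix a nonempty set $\Gamma(a)$ of atoms for each $a$, and frequencies $\pi_0>0,\pi_1,\dots,\pi_h$ of body lengths. For either head about $a$ and each $j$-tuple of literals over $\Gamma(a)$, include the corresponding rule with weight $\pi_j(2|\Gamma(a)|)^{-j}$. The mean tuple length of an applicable rule is
$$\lambda=\frac{\sum_jj\,\pi_j2^{-j}}{\sum_j\pi_j2^{-j}}.$$
Then $A_{ab}=\lambda/|\Gamma(a)|$ for $b\in\Gamma(a)$, and $A_{ab}=0$ otherwise, is an influence matrix.

Indeed, the share $\mu_{ab}$ is the same in all interpretations and is at most $A_{ab}$. Each head carries half of it, which gives (I2). For (I1), the values in $x$ and $x\oplus b$ can differ only if the youngest rule about $a$ applicable in either of them mentions $b$. This has probability at most $2\mu_{ab}$. By memorylessness, the deciding rule in the other interpretation then has the opposite head with probability $1/2$.

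For instance, $\pi_0=1/8$ and $\pi_5=7/8$ give $\lambda=35/39<1$. Yet for large $\Gamma(a)$, the rules about $a$ which are younger than its latest fact contain about 35 body literals on average. So influence can be much smaller than syntactic dependence.

### 3.2 Number and Uniqueness of Answer Sets

We use two deterministic lemmas. For a function $p_a$ with values in $[0,1]$, write $p_{a,1}=p_a$ and $p_{a,0}=1-p_a$.

**Lemma 2.** *Let $V$ be finite, and let $p_a:\{0,1\}^V\to[0,1]$, $a\in V$, satisfy $|p_a(x)-p_a(x\oplus b)|\le A_{ab}$ for all $x$ and $b$. Put*
$$S(p)=\sum_{x\in\{0,1\}^V}\ \prod_{a\in V}p_{a,x_a}(x).$$
*Then $S(p)\le\operatorname{per}(I+A)$. If $\rho(A)<1$, then also $S(p)\ge\det(I-A)$.*

*Proof.* See Appendix A.1. ∎

**Lemma 3.** *Let $p_a:[0,1]^V\to[0,1]$, $a\in V$, be polynomials. Then*
$$\sum_{T\subseteq V}(-1)^{|T|}\sum_{\sigma\in\{0,1\}^{V\setminus T}}\int_{[0,1]^T}\det\big(\partial_bp_a(y,\sigma)\big)_{a,b\in T}\prod_{a\notin T}p_{a,\sigma_a}(y,\sigma)\,dy=1,$$
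*where the term for $T=\emptyset$ is $S(p)$.*

*Proof.* See Appendix A.2. ∎

**Theorem 1.** *Let $f_a:\{0,1\}^{\mathcal A}\to\{0,1\}$, $a\in\mathcal A$, be independent random functions satisfying (I1). Let $Z$ be the number of fixed points of $f$, and let $\varepsilon=\varepsilon(A)$. Then:*

(i) $\mathbb EZ\le\operatorname{per}(I+A)$;

(ii) $\mathbb EZ\ge\det(I-A)$, *provided that $\rho(A)<1$;*

(iii) $\mathbb E|Z-1|\le\varepsilon(1+\varepsilon)$.

*Proof.* By independence, $\mathbb EZ=S(p)$ for $p_a(x)=\Pr[f_a(x)=1]$. So (i) and (ii) follow from Lemma 2.

For (iii), let $\tilde f_a$ be the multilinear extension of $f_a$ to $[0,1]^{\mathcal A}$. At any point, $\partial_b\tilde f_a$ is a fixed convex combination of differences of $f_a$ along edges in direction $b$. Hence $\mathbb E|\partial_b\tilde f_a|\le A_{ab}$.

Apply Lemma 3 to $\tilde f$, separately for each outcome. The term for $T=\emptyset$ equals $Z$. Expanding the determinants over the permutations $\tau$ of $T$, we get
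$$|Z-1|\le\sum_{T\ne\emptyset}\sum_\tau\sum_\sigma\int_{[0,1]^T}\prod_{a\in T}\big|\partial_{\tau(a)}\tilde f_a(y,\sigma)\big|\prod_{a\notin T}\tilde f_{a,\sigma_a}(y,\sigma)\,dy.$$
Each $f_a$ occurs in exactly one factor of each integrand. By independence,
$$\mathbb E|Z-1|\le\sum_{T\ne\emptyset}\operatorname{per}(A_T)\int_{[0,1]^T}\sum_\sigma\prod_{a\notin T}\mathbb E\tilde f_{a,\sigma_a}(y,\sigma)\,dy.$$
For fixed $y$, the functions $\sigma\mapsto\mathbb E\tilde f_a(y,\sigma)$, $a\notin T$, satisfy the hypothesis of Lemma 2 with the matrix $A_{\mathcal A\setminus T}$. So the last integrand is at most $\operatorname{per}(I+A_{\mathcal A\setminus T})\le1+\varepsilon$. ∎

By Lemma 1, part (i) also bounds the expected number of answer sets of any history. We now come to the main result on update sequences.

**Theorem 2.** *A history with influence matrix $A$ is categorical with probability at least $1-3\varepsilon(A)$.*

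*Proof.* We may assume $\varepsilon=\varepsilon(A)\le1/2$. Let $C$ be a cycle on some of the atoms, and let $a^+$ be the successor of $a$ on it. Let $p_a(x)=\Pr[f_a(x)=1]$. The probability that $x$ is supported and that its support graph contains $C$ is at most
$$\prod_{a\in C}\beta^{x_a}_{aa^+}\prod_{a\notin C}p_{a,x_a}(x).$$
Sum first over the coordinates of $x$ outside $C$, using Lemma 2, and then over those in $C$, using (I2). The result is at most $(1+\varepsilon)w(C)$.

By (1), the probability that some supported model has a cyclic support graph is thus at most $\varepsilon(1+\varepsilon)$. By Theorem 1(iii), the probability that $Z\ne1$ obeys the same bound. Outside these two events, Lemma 1 shows that the history is categorical. Finally, $2\varepsilon(1+\varepsilon)\le3\varepsilon$. ∎

**Example 3 (tightness).** Let $A$ have row sums at most 1. Independently for each $a$, choose the single rule $a\leftarrow\mathit{not}\,b$ with probability $A_{ab}$, and no rule with the remaining probability. Then $A$ is an influence matrix, and all supported models are answer sets by Lemma 1(ii). The cycles formed by the chosen rules are disjoint, and $Z=\prod_C(1+(-1)^{|C|})$, the product being over these cycles.

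So $\mathbb EZ=\operatorname{per}(I+A)$ if all cycles of $A$ have even length, and $\mathbb EZ=\det(I-A)$ if all have odd length. With rules $a\leftarrow b$ instead, Theorem 1(i) is attained for every such $A$. By inclusion and exclusion, the history is categorical with probability exactly $\det(I-A)=1-\varepsilon+O(\varepsilon^2)$.

**Example 4.** Let all values $f_a(x)$ be independent, each being 1 with probability $N^{-2}$. Then (I1) holds with $A_{ab}=2N^{-2}$, and $\varepsilon=O(1/N)$ by (2). So there is a unique fixed point with high probability, although with high probability every $f_a$ depends on every atom, including $a$.

Independence between atoms cannot be dropped. Choose $z$ uniformly, let $f(x)=z$ for $x\ne z$, and let $f(z)$ be the complement of $z$. Then (I1) holds with $A_{ab}=2^{1-N}$, but there is never a fixed point.

## 4 Principles of Program Updates

An *extension* is an update sequence $\mathbf Q$ which is appended to a history $\mathbf P$. Its *size* is its number of literal occurrences.

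### 4.1 Revision and Update Postulates

Let $M(\cdot)$ denote the set of answer sets under any one of the four semantics. Write $M\models U$ if every member of $M$ satisfies $U$. Table 1 lists six postulates, named as in Eiter *et al.* (2002), where each is shown to fail for update programs. We state them in terms of models. In (U2) and (U6), the premise is only that the new rules are believed, as with Katsuno and Mendelzon (1991). Eiter *et al.* use a stronger premise, so our positive result covers their reading too.

**Table 1.** Interpretation of the postulates.

| Postulate | Interpretation |
|---|---|
| (U2) | If $M(\mathbf P)\models U$, then $M(\mathbf P,U)=M(\mathbf P)$. |
| (U3) | If $M(\mathbf P)\ne\emptyset$, then $M(\mathbf P,U)\ne\emptyset$. |
| (U6) | If $M(\mathbf P,U)\models U'$ and $M(\mathbf P,U')\models U$, then $M(\mathbf P,U)=M(\mathbf P,U')$. |
| (K4) | If some member of $M(\mathbf P)$ satisfies $U$, then $M(\mathbf P,U)\subseteq M(\mathbf P)$. |
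| (K8) | If some member of $M(\mathbf P,U)$ satisfies $U'$, then $M(\mathbf P,U\cup U')\subseteq M(\mathbf P,U)$. |
| (N3), Cautious Monotony | If $M(\mathbf P,U)\models U'$, then $M(\mathbf P,U\cup U')\subseteq M(\mathbf P,U)$. |

**Definition 3.** Let $E_{ab}=1$ if some rule about $a$ in $\mathbf Q$ mentions $b$, and $E_{ab}=0$ otherwise. Given an influence matrix $A$, the extension $\mathbf Q$ is *$\gamma$-safe* if $A+E$ has girth at least $\gamma$.

If $A$ has girth at least $\gamma$, then every extension consisting of facts is $\gamma$-safe.

**Theorem 3.** *For each $\lambda\in(0,1)$ there is a $c>0$ with the following property. Let the history $\mathbf P$ have an influence matrix with row sums at most $\lambda$ and girth at least $\gamma$, and let $1\le k\le c\gamma/\ln N$. Then, with probability at least $1-\lambda^{\gamma/2}$, the sequence $(\mathbf P,\mathbf Q)$ is categorical for every $\gamma$-safe extension $\mathbf Q$ of size at most $k$.*

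*Proof.* Fix such a $\mathbf Q$. Then $(\mathbf P,\mathbf Q)$ is a history with influence matrix $A+2E$. Indeed, (I1) and (I2) are trivial where $E_{ab}=1$. Where $E_{ab}=0$, flipping $b$ does not affect the rules about $a$ in $\mathbf Q$, and a deciding rule which mentions $b$ must come from $\mathbf P$.

A cycle of $A+2E$ has some length $l\in[\gamma,N]$. Expand its weight according to the set of steps which use $2E$. At most $k$ steps can do so, since $E$ has at most $k$ nonzero entries. The row sums of $2E$ are at most $2N$. Summing over all walks from all starting atoms, we bound the total weight of the cycles by
$$\sum_{\gamma\le l\le N}\sum_{j\le k}N\binom lj(2N)^j\lambda^{l-j}\ \le\ \frac{2N}{1-\lambda}\Big(\frac{2N^2}{\lambda}\Big)^k\lambda^\gamma=:s.$$
If $s\le1$, then (1) gives $\varepsilon(A+2E)\le2s$. So in all cases, Theorem 2 shows that $(\mathbf P,\mathbf Q)$ fails to be categorical with probability at most $6s$.

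Apart from empty programs, an extension is described by a string of at most $k$ literals, each marked as starting a program, starting a rule, or continuing a body. So there are at most $(7N)^k$ extensions. The total failure probability is therefore at most $N^{Ck}\lambda^\gamma$, where $C$ depends only on $\lambda$. Take $c=\ln(1/\lambda)/(2C)$. ∎

Cycle weights do not change when $A_{ab}$ is replaced by $A_{ab}v_b/v_a$. So, with a smaller $c$, it suffices that $Av\le\lambda v$ for some vector $v$ with entries in $[1,N]$. This permits some atoms to be defined by deterministic rules.

**Corollary 1.** *On the event of Theorem 3, all postulates of Table 1 hold for all $U,U'$ such that $(U,U')$ is a $\gamma$-safe extension of size at most $k$. In (K8) and (N3), we require $U\cup U'$ to be conflict-free.*

*Proof.* All sequences occurring in the table are categorical, and so is $(\mathbf P,U,U')$. This gives (U3).

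If a supported model satisfies some additional rules, then it remains supported when they are inserted anywhere, because any new deciding rule has a true head. Thus, under the premise of (U2) or (K4), the answer set of $\mathbf P$ is the unique supported model of $(\mathbf P,U)$. The same argument gives (K8) and (N3). Under the premise of (U6), the answer sets of $(\mathbf P,U)$ and $(\mathbf P,U')$ are both supported models of $(\mathbf P,U,U')$, so they coincide. ∎

Some condition on short cycles is necessary in Theorem 3. If each atom independently receives the rule $a\leftarrow\mathit{not}\,a$ with probability $\lambda$, then an answer set exists only with probability $(1-\lambda)^N$. We also make no claim about postulates which fail already on acyclic programs, such as irrelevance of syntax.

### 4.2 Minimality of Change

We now drop all conditions on cycle lengths, both for the history and for its extensions.

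**Definition 4.** A history is *anchored* if some fixed interpretation is almost surely a supported model. It is *symmetric* if $f_a$ and $1-f_a$ have the same distribution for every $a$.

An anchored history describes an agent whose deciding rules and defaults are correct in the actual world. Uniform pools are symmetric.

**Theorem 4.** *Let $\mathbf P$ be anchored or symmetric, and let $A$ satisfy (I1) and have column sums at most $\lambda\in(0,1)$. Let $1<\theta<1/\lambda$, $\kappa=\ln\theta-\lambda(\theta-1)$, and $t>0$. Then $\kappa>0$, and the following holds with probability at least $1-e^{1-t}$. For every $k$ and every extension $\mathbf Q$ whose rules are about at most $k$ atoms, any answer set of $\mathbf P$ and any answer set of $(\mathbf P,\mathbf Q)$ differ in at most $2d_k$ atoms, where*
$$d_k=\frac{k\ln(2\theta N)+\ln\operatorname{per}(I+\theta A)+t}{\kappa}.$$

*Proof.* We have $\kappa>0$ because $\ln\theta\ge(\theta-1)/\theta$.

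First let $\mathbf P$ be anchored at $z$. By relabeling truth values in $f$, assume $z=0$. Write $|x|=\sum_ax_a$ and $p_a(x)=\Pr[f_a(x)=1]$. Since $p_a(0)=0$, (I1) gives $\sum_ap_a(x)\le\lambda|x|$. Define
$$p'_a=\frac{\theta p_a}{1+(\theta-1)p_a}.$$
These functions satisfy the hypothesis of Lemma 2 with the matrix $\theta A$. Moreover, $\theta^sp_{a,s}=p'_{a,s}\,(1+(\theta-1)p_a)$ for $s\in\{0,1\}$. So, for any set $K$ of $k$ atoms,
$$\Pr[f_a(x)=x_a\text{ for all }a\notin K]=\prod_{a\notin K}p_{a,x_a}(x)\le\theta^ke^{-\kappa|x|}\prod_{a\notin K}p'_{a,x_a}(x).$$
By Lemma 2, applied for each assignment to $K$, the last product sums over all $x$ to at most $2^k\operatorname{per}(I+\theta A)$. Hence the probability that some $x$ with $|x|>d_k$ violates at most $k$ of the equations $f_a(x)=x_a$ is at most
$$\binom Nk(2\theta)^ke^{-\kappa d_k}\operatorname{per}(I+\theta A)\le\frac{e^{-t}}{k!}.$$
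These bounds sum over $k$ to at most $e^{1-t}$. By Lemma 1, both answer sets in the statement violate at most $k$ equations. So both are within distance $d_k$ of $z$.

Now let $\mathbf P$ be symmetric. Each $z$ is supported with probability $2^{-N}$. Conditioning on this event keeps the $f_a$ independent. It also preserves (I1): the event in (I1) is invariant under $f_a\mapsto1-f_a$, and is therefore independent of $f_a(z)$. Apply the anchored case to each conditioned history and sum over $z$. If there is no supported model, the statement is vacuous. ∎

The theorem does not assert that answer sets exist. For the simplest random model, in which any rule over the alphabet may arrive, existence follows with constant probability from Theorem 1.

**Corollary 2.** *Consider the uniform pool with $\Gamma(a)=\mathcal A$ for all $a$ and fixed $\lambda\in(0,1)$. It has an update answer set with probability at least $1-\lambda$. With probability at least $1-e/N$, every extension about $k\ge1$ atoms moves the answer sets by $O(k\log N)$ atoms, in the sense of Theorem 4.*

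*Proof.* Here $A_{ab}=\lambda/N$, so (2) gives $\operatorname{per}(I+\theta A)\le1/(1-\theta\lambda)$ for $0\le\theta<1/\lambda$. The second claim is Theorem 4 with $t=\ln N$.

For the first, we have $\mathbb EZ=1$. Conditioning as above and using Theorem 1(i),
$$\mathbb EZ^2=\sum_z2^{-N}\,\mathbb E[Z\mid f(z)=z]\le1/(1-\lambda).$$
So $\Pr[Z>0]\ge1-\lambda$ by the Cauchy–Schwarz inequality, and Lemma 1(iii) applies. ∎

## 5 Computational Issues

### 5.1 Below the Threshold

Let $x^{(0)}=0$ and $x^{(t+1)}=f(x^{(t)})$. Each step takes one pass over the rules.

**Theorem 5.** *Let a history have an influence matrix with row sums at most $\lambda\in(0,1)$ and girth at least $\gamma$. For $t<\gamma$, the interpretation $x^{(t)}$ is a supported model with probability at least $1-N\lambda^t$. Consequently, if $\lambda$ is fixed and $\gamma/\log N\to\infty$ as $N\to\infty$, then $O(\log N)$ passes compute the unique answer set with probability $1-o(1)$.*

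*Proof.* Almost surely, $f_a$ depends only on the out-neighbors of $a$ in the graph of $A$. The value $x_b^{(t)}$ is determined by the functions of the atoms at distance less than $t$ from $b$. If $b$ is an out-neighbor of $a$ and $t<\gamma$, then $a$ is not among these atoms.

So, for $1\le t<\gamma$, the coordinates of $x^{(t)}$ and $x^{(t-1)}$ which $f_a$ reads are independent of $f_a$. By (I1) and the triangle inequality,
$$\Pr[x_a^{(t+1)}\ne x_a^{(t)}]\le\sum_bA_{ab}\Pr[x_b^{(t)}\ne x_b^{(t-1)}].$$
By induction, the left side is at most $\lambda^t$, which proves the first claim. For the second, take $t=\lceil2\ln N/\ln(1/\lambda)\rceil$. Since $\sum_Cw(C)\le N\lambda^\gamma/(1-\lambda)\to0$, Theorem 2 and (1) apply. ∎

### 5.2 Above the Threshold

Categoricity can fail already for $\lambda=1$, as a long odd cycle of rules $a\leftarrow\mathit{not}\,b$ shows. For $\lambda>1$, histories can simulate arbitrary systems of Boolean equations. We use probabilistic amplification in the manner of Valiant (1984).

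A *conjunctive system* is a map $g:\{0,1\}^m\to\{0,1\}^m$ in which each $g_a$ is a conjunction of two literals. For a conflict-free set $U$ of facts over these $m$ atoms, let $g^U$ result from $g$ by replacing the coordinates which $U$ is about by the constants it prescribes.

**Theorem 6.** *Fix $\lambda>1$. Given a conjunctive system $g$, an integer $\gamma\ge1$, and $\delta>0$, one can sample in time polynomial in $m$, $\gamma$, and $1/\delta$ a history $\mathbf P$ over a larger alphabet such that:*

(i) *$\mathbf P$ has an influence matrix with row sums at most $\lambda$ and girth at least $\gamma$;*

(ii) *with probability at least $1-\delta$, for every such $U$, restriction to the original atoms is a bijection from the answer sets of $(\mathbf P,U)$ to the fixed points of $g^U$.*

*Proof.* Fix a rational $\eta\in(0,1)$ with $1+2\eta\le\lambda$. For each coordinate $g_a=L\wedge L'$, take a complete ternary tree of new atoms, of depth $h$. Make the following choices independently.

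- A leaf $v$ receives the rule $v\leftarrow L$, the rule $v\leftarrow L'$, or no rule, each with probability $1/3$.
- With probability $\eta$, an inner node $v$ with children $u_1,u_2,u_3$ receives the three rules $v\leftarrow u_i,u_j$, $i<j$. Otherwise it receives one rule $v\leftarrow u_i$, with $i$ uniform.

Join the root $e_0$ to $e_{2\gamma}=a$ by a chain of rules $e_j\leftarrow\mathit{not}\,e_{j-1}$, using new intermediate atoms. List all rules in any fixed order.

All heads are atoms. Hence an influence matrix is obtained by letting $A_{vu}$ be the probability that some rule about $v$ mentions $u$. Its row sums are $2/3$, $1+2\eta$, or $1$. Every cycle traverses an entire chain. This proves (i).

Fix the truth values of $L$ and $L'$. The leaves are independently true with probability $s$, where $s=2/3$ if $L\wedge L'$ holds and $s\le1/3$ otherwise. Going up one level preserves independence and replaces $s$ by
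$$s-\eta s(1-s)(1-2s).$$
On $[0,1/3]$ this shrinks $s$ by a factor of at most $1-2\eta/9$, and on $[2/3,1]$ it shrinks $1-s$ likewise. So the root differs from $L\wedge L'$ with probability at most $(1-2\eta/9)^h$. Choose $h=O(\log(m/\delta))$ such that this is at most $\delta/(4m)$. Then the trees have polynomial size, and with probability at least $1-\delta$ all of them are correct on all of their at most four inputs.

In that case, the supported models of $(\mathbf P,U)$ correspond bijectively to the fixed points of $g^U$. In the support graph of such a model, false atoms have no outgoing arcs, and every arc contributed by a chain rule ends in a false atom. So the graph is acyclic, and Lemma 1 gives (ii). ∎

**Corollary 3.** *Fix $\lambda>1$.*

(i) *For each fixed $\delta>0$ and every $\gamma$, there is a history on $O(\gamma)$ atoms, with row sums at most $\lambda$ and girth at least $\gamma$, such that the following holds with probability at least $1-\delta$. The history has exactly one answer set, and each postulate of Table 1 is violated by updates containing a single fact in total.*

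(ii) *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm decides the existence of an answer set correctly with probability at least $3/4$ on every history with row sums at most $\lambda$ and girth at least $\sqrt N$.*

*Proof.* (i) Apply Theorem 6 to $g_a=b\wedge b$, $g_b=b\wedge b$, and $g_c=a\wedge\mathit{not}\,c$. The only fixed point makes all three atoms false. After the update $b\leftarrow$ there is none, which violates (U3).

The fact $\mathit{not}\,a\leftarrow$ is already believed, but updating by it creates a second fixed point, in which $b$ is true. This violates (U2) and (K4). Taking this fact as $U'$, and $U=\emptyset$, violates (U6), (K8), and (N3).

(ii) Consider a circuit whose gates are conjunctions of two literals, with output literal $L$. Use one atom for each gate. Put $g_u=u\wedge u$ for each input $u$, and add a new atom $c$ with $g_c=\overline L\wedge\mathit{not}\,c$, where $\overline L$ is the complement of $L$. The system has a fixed point iff the circuit is satisfiable.

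Apply Theorem 6 with $\delta=1/20$. The history has $N=O(m(3^h+\gamma))$ atoms, so a polynomially large $\gamma$ ensures $\gamma\ge\sqrt N$. The supposed algorithm would then decide circuit satisfiability with probability at least $0.7$. ∎

## 6 Relations to Other Approaches

### 6.1 Acyclic Updates and Semantic Operators

Homola (2004) showed that semantics based on causal rejection coincide on acyclic sequences. For conflict-free programs, this is the deterministic case $\varepsilon=0$ of Theorem 2. The AND/OR-graph condition of Eiter *et al.* (2002) tells when a given update answer set is a dynamic stable model. It concerns neither existence nor uniqueness. Lemma 1(ii) is a simple condition of the same kind.

Another way to secure the postulates is to change the operator. Slota and Leite (2014) showed that operators obeying the Katsuno–Mendelzon postulates over SE-models cannot respect both support and the usual update of facts. This does not conflict with Corollary 1, which leaves out irrelevance of syntax.

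### 6.2 Fixed Points of Boolean Networks

Robert (1980) proved that a Boolean map with an acyclic dependency graph has a unique fixed point. This is the deterministic case $\varepsilon=0$ of Theorem 1(iii). Shih and Dong (2005) weakened the hypothesis to acyclicity of the local dependency graph at *every* point. Our hypothesis makes the local graph acyclic with probability at least $1-\varepsilon$ at *each fixed* point, and Example 4 shows that it may still be cyclic elsewhere. Neither theorem contains the other. Aracena (2008) bounds the number of fixed points of a deterministic map in terms of feedback vertex sets.

Condition (I1) is modeled on the contraction conditions of Dobrushin (1968) and Vasershtein (1969). These govern dynamics in which the randomness is drawn afresh at each step, as in the annealed approximation of Derrida and Pomeau (1986). Pomerance *et al.* (2009) proposed a largest-eigenvalue criterion for the stability of Boolean networks of arbitrary topology. They derived it by redrawing the functions at each step, and tested it numerically for fixed functions. Theorem 1 is a rigorous statement about the fixed points of functions drawn only once.

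### 6.3 Random Programs

Answer sets of random programs have been studied for homogeneous ensembles, e.g., by Namasivayam and Truszczyński (2009) and Wang *et al.* (2015). Marcus *et al.* (2026) analyze the number of fixed points of Boolean networks on sparse random graphs, including the contribution of cycles. In contrast, Theorems 1 and 2 hold for every $N$, every dependency structure, and all distributions of the individual definitions. We are not aware of earlier bounds of this generality. They apply in particular to normal programs whose rules are present independently with given probabilities.

## 7 Conclusion

For histories which are independent across atoms, the permanent of $I+A$ bounds both the expected number of answer sets and the probability that the four semantics fail to yield one common answer set. When all cycles are long, total influence 1 is a threshold. Below it, six postulates hold with high probability for all small safe updates, and the answer set is easy to compute. Above it, both conclusions can fail.

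Several questions remain open. Theorem 2 is informative only for small feedback. Example 3 suggests that $\Pr[Z=1]\ge\det(I-A)$ may hold whenever $\rho(A)<1$, but we have proved this bound only for $\mathbb EZ$. We also do not know whether Theorem 4 holds without anchoring or symmetry. Finally, our proofs use two-valued atoms, so they do not cover strong negation with undefined atoms.

## Appendix A: Proofs

### A.1 Proof of Lemma 2

*Upper bound.* We use two classical facts.

**(B1)** On $(\mathbb P^1(\mathbb C))^V$, let $F_a$, $a\in V$, be homogeneous of degree $d_{ab}$ in the $b$-th pair of coordinates. Then the multiplicities of the isolated common zeros sum to at most $\operatorname{per}(d_{ab})$. This is the multihomogeneous Bézout theorem (Morgan and Sommese, 1987; Fulton, 1998, Chapter 12).

**(B2)** Suppose that, at an isolated common zero, the lowest-order homogeneous parts of the $F_a$ in local coordinates have degrees $m_a$ and have no common zero other than the origin. Then the multiplicity is $\prod_am_a$ (Fulton, 1998, Section 12.4).

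Root counts of this kind have been used to bound the number of mixed Nash equilibria (McKelvey and McLennan, 1997). Here we encode probabilities as orders of vanishing.

Fix a positive integer $n$, and put
$$m_a(x)=\lfloor n\,p_{a,x_a}(x)\rfloor,\qquad d_{ab}=\lceil n(I+A)_{ab}\rceil+1.$$
Let $(u_{b,0}:u_{b,1})$ be the coordinates of the $b$-th projective line. Define
$$\mu_{a,x}=\Big(\frac{u_{a,1-x_a}}{u_{a,x_a}}\Big)^{m_a(x)}\prod_{b\in V}u_{b,x_b}^{\,d_{ab}},\qquad F_a=\sum_{x\in\{0,1\}^V}\mu_{a,x}.$$
Since $m_a(x)\le d_{aa}$, each $F_a$ is a polynomial of multidegree $(d_{ab})_{b\in V}$.

Fix $y\in\{0,1\}^V$. Use the chart given by $u_{b,y_b}=1$, with coordinates $t_b=u_{b,1-y_b}$. Different $y$ give charts with different origins. In this chart, $\mu_{a,y}=t_a^{m_a(y)}$. We claim that every other $\mu_{a,x}$ has larger total degree in $t$.

Let $J=\{b\mid x_b\ne y_b\}\ne\emptyset$ and $\alpha=\sum_{b\in J}A_{ab}$. If $a\notin J$, the degree is
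$$\sum_{b\in J}d_{ab}+m_a(x)>n\alpha+n\,p_{a,y_a}(x).$$
If $a\in J$, the degree is
$$\sum_{b\in J}d_{ab}-m_a(x)>n+n\alpha-n\,p_{a,x_a}(x)=n\alpha+n\,p_{a,y_a}(x).$$
By hypothesis, $\alpha+p_{a,y_a}(x)\ge p_{a,y_a}(y)$. So in both cases the degree exceeds $m_a(y)$, as claimed.

Thus the lowest-order part of $F_a$ is $t_a^{m_a(y)}$. If all $m_a(y)$ are positive, the origin is a common zero. It is isolated, because for small $t\ne0$ we have $F_a(t)\neq0$ whenever $|t_a|$ is maximal. By (B2), its multiplicity is $\prod_am_a(y)$. Hence (B1) gives
$$\sum_y\prod_am_a(y)\le\operatorname{per}(d_{ab}).$$
Divide by $n^{|V|}$ and let $n\to\infty$.

*Lower bound.* We prove a more general statement by induction on $|V|$. Let $p_{a,0},p_{a,1}$ be nonnegative functions with constant sum $r_a$, satisfying the same Lipschitz condition. Put $B=\operatorname{diag}(r_a)-A$.

By the Perron–Frobenius theorem, the least real part of an eigenvalue of $B$ is itself an eigenvalue, $\nu(B)$. It is at most the largest row sum of $B$, and it does not decrease on passing to a principal submatrix. We claim that $\nu(B)>0$ implies $S(p)\ge\det B$. For $V=\emptyset$, both sides are 1.

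Put $s_a=\sum_bA_{ab}$. The function $p_{a,1}$ varies by at most $s_a$, so
$$\min p_{a,0}+\min p_{a,1}\ge r_a-s_a.$$
Hence, if $0\le c\le r_a-s_a$, we can subtract constants $c_0,c_1\ge0$ with sum $c$ from $p_{a,0},p_{a,1}$ and keep both nonnegative.

This lowers $r_a$ by $c$, and it lowers $\det B$ by exactly $c\det B_{V\setminus\{a\}}$. It lowers $S(p)$ by $c_0S_0+c_1S_1$, where $S_i$ is the corresponding sum for $V\setminus\{a\}$ with $x_a$ fixed to $i$. By induction, $S_i\ge\det B_{V\setminus\{a\}}$ as long as $\nu(B)>0$. So $S(p)-\det B$ does not increase.

Now lower each $r_a$ exceeding $s_a$ continuously to $s_a$, one after another. At the end all row sums of $B$ would be nonpositive. So there is a first moment at which $\nu(B)=0$. At that moment, $S(p)\ge0=\det B$. Hence $S(p)\ge\det B$ held at the start. The lemma is the case in which all $r_a=1$, where $\nu(B)=1-\rho(A)$. ∎

### A.2 Proof of Lemma 3

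We use the change of variables formula for Brouwer degree (Fonseca and Gangbo, 1995, Chapter 5). If $H:\mathbb R^V\to\mathbb R^V$ is Lipschitz and $H(y)-y$ is bounded, then $H$ has degree 1, and for every bounded Borel set $W$,
$$\int_{H^{-1}(W)}\det DH(y)\,dy=\operatorname{vol}(W).$$

Let $\bar y$ be the point of $[0,1]^V$ nearest to $y$, and put
$$H(y)=y-\bar y-p(\bar y),\qquad W=[-1,0]^V.$$
This is a normal map in the sense of Robinson (1992). It is Lipschitz, $H(y)-y$ is bounded, and $\operatorname{vol}(W)=1$.

Up to a null set, $\mathbb R^V$ is partitioned into cells indexed by $T\subseteq V$ and $\sigma\in\{0,1\}^{V\setminus T}$. In the cell $(T,\sigma)$, we have $0<y_a<1$ for $a\in T$, $y_a<0$ if $\sigma_a=0$, and $y_a>1$ if $\sigma_a=1$. There $\bar y=(y_T,\sigma)$, and
$$H_a(y)=-p_a(y_T,\sigma)\quad(a\in T),\qquad H_a(y)=y_a-\sigma_a-p_a(y_T,\sigma)\quad(a\notin T).$$
The Jacobian matrix is block triangular, with determinant $(-1)^{|T|}\det(\partial_bp_a)_{a,b\in T}$.

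For $a\in T$, the condition $H_a(y)\in[-1,0]$ always holds. If $\sigma_a=0$, it confines $y_a$ to $[p_a-1,0)$. If $\sigma_a=1$, it confines $y_a$ to $(1,1+p_a]$. In either case the interval has length $p_{a,\sigma_a}(y_T,\sigma)$. Integrating out the coordinates outside $T$ gives the term $(T,\sigma)$ of the lemma, and summing over the cells gives 1. ∎
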